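\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\EE{{\bf E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\su}{\overline{s}}
\newcommand{\sd}{\underline{s}}

\title{Limits of the Markov Approximation for\\ Multilevel NAND Flash Memory Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
In this paper, we determine how far the Markov approximation theorem of Li, Kav\v{c}i\'{c} and Han for the one dimensional causal NAND flash channel can be made uniform in the voltage levels. We fix the noise parameters, with coupling variance $0<\sigma_B^2<1$, and let the levels range over all finite sets. We first prove that Markov inputs of large order achieve $F(C)-o(1)$ uniformly, where $C$ is the capacity and $F$ is an explicit function of $C$, a Lyapunov exponent $\lambda$ and a limiting two-level capacity $C_\circ<\lambda$. We then construct alphabets that attain this bound throughout the interval $C_\circ<C<\lambda$, which is exactly where $F(C)<C$. So the convergence is never uniform, and under weak coupling the fraction of capacity attainable with any given order can be arbitrarily close to $1/e$. Finally, we show that orders $m\to\infty$ approach capacity uniformly over all $M$-level alphabets if and only if $\limsup (\log M)/m\le C_\circ$.
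\end{abstract}

\section{Introduction}

NAND flash memories gain density by placing cells closer together and by storing more voltage levels in each cell. Both measures make a cell more sensitive to its neighbors, so one would like to know how much can be stored under inter-cell interference and which inputs come close to that limit.

Asadi, Huang, Kav\v{c}i\'{c} and Santhanam~\cite{asadi} modelled this interference by random coupling coefficients. We study the one dimensional causal version of their model, in the form given by Li, Kav\v{c}i\'{c} and Han~\cite{lkh}:
\begin{align}
Y_1&=X_1+W_1+U_1,\notag\\
Y_n&=X_n+A_nX_{n-1}+B_n(Y_{n-1}-E_{n-1})+W_n+U_n,\quad n\ge 2.\label{ch}
\end{align}
Here
\begin{itemize}
\item[(i)] the inputs lie in a set $\X=\{v_0,\dots,v_{M-1}\}\subset\mathbb{R}$ of $M\ge2$ levels, with $|v_0|\le\dots\le|v_{M-1}|$;
\item[(ii)] $A_n,B_n,E_n,W_n$ are centered Gaussian with variances $\sigma_A^2$, $\sigma_B^2\in(0,1)$, $\sigma_E^2$ and $1$;
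\item[(iii)] $U_n$ is uniform on $(\alpha_1,\alpha_2)$, where $0<\alpha_1<\alpha_2$;
\item[(iv)] all noise variables are independent of each other and of the input.
\end{itemize}
We call $\sigma_A,\sigma_B,\sigma_E,\alpha_1,\alpha_2$ the {\em noise parameters}. Let $C$ be the operational capacity in nats, and let $C^{(m)}$ be the supremum of the information rate $I(X;Y)$ over stationary ergodic Markov inputs of order $m$. It is shown in~\cite{lkh} that the information rate exists for every stationary ergodic input and that, for each fixed alphabet,
\begin{equation}\label{known}
C=\lim_{n\to\infty}\frac1n\max I(X_1^n;Y_1^n)=\sup_{X\ \text{stationary ergodic}}I(X;Y)=\lim_{m\to\infty}C^{(m)}.
\end{equation}
Results of this kind were obtained for finite-state intersymbol interference channels by Chen and Siegel~\cite{chen}, and for a discrete flash model by Li, Han and Siegel~\cite{lhs}. They are the reason for computing capacity by optimizing over Markov inputs, as in~\cite{vontobel,han}.

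The estimates behind (\ref{known}) depend on the alphabet, but the exponential rate at which they show the channel to forget its state does not. Since the levels are chosen by the designer, one may hope that a single order $m$ serves for all of them. We show that this is false for every choice of the noise parameters, and we find the best statement that is true. Let
$$
\lambda=-\EE\log|B_2|=\frac12\log\frac{2e^{\gamma}}{\sigma_B^2}>0.63,\qquad C_\circ=\lim_{V\to\infty}C(\{0,V\})\le\log2,
$$
where $\gamma$ is Euler's constant. We will prove that the limit exists and that $C_\circ<\lambda$. Define
\begin{equation}\label{F}
\Psi(c)=\begin{cases}c\,(1-c/\lambda)^{\lambda/c-1},&0<c<\lambda,\\ c,&c=0\text{ or }c\ge\lambda,\end{cases}
\qquad F(c)=\max\{\Psi(c),\min(c,C_\circ)\}.
\end{equation}
Then $F$ is continuous, $c/e\le F(c)\le c$, and $F(c)<c$ exactly when $C_\circ<c<\lambda$. For fixed noise parameters, our results are as follows.
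\begin{itemize}
\item As $m\to\infty$, we have $C^{(m)}\ge F(C)-o(1)$ uniformly over all alphabets.
\item For every $c\in(C_\circ,\lambda)$ and every $m$, there are alphabets with $C$ arbitrarily close to $c$ and $C^{(m)}$ at most $F(c)$ plus an arbitrarily small amount.
\item A large order is nearly optimal as soon as $(\log M)/m$ lies below $C$ by a fixed margin. For capacities in $(C_\circ,\lambda)$, the resulting threshold $m\approx(\log M)/C$ cannot be lowered by any constant factor.
\end{itemize}
The bad alphabets have exponentially many levels in $m$, and the last item shows that this is unavoidable. We know of no earlier lower bound on $C-C^{(m)}$ for the channel (\ref{ch}), and of no earlier guarantee that is uniform in the alphabet.

The examples have one level at $0$ and a cluster of levels near a large voltage $V$. A pulse from the cluster leaves interference that takes about $(\log V)/\lambda$ cells to die out. A good input writes zeros for just that long before the next pulse. A Markov chain with a shorter memory cannot count these zeros, so it must wait for a geometric time, and it is then either early or late. The same effect produces the factor $1/e$ in counters with extendable dead time and in slotted ALOHA. The closest channel model we know is that of Koch, Lapidoth and Sotiriadis~\cite{koch}, in which past inputs raise the noise variance. They use pulses separated by idle symbols and prove that geometric cooling keeps the capacity bounded. Lemma~\ref{rise} below is an estimate of the same kind.

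Most of the work lies in showing that no alphabet is worse than these examples. The first difficulty is that a single cell can carry an unbounded amount of information, so block boundaries cannot be discarded as they are in~\cite{lkh}. We instead compare two initial states from the first moment at which the input dominates both. The second is that a good input may move among arbitrarily many voltage scales and wait for different times at each. We pass to a cycle of maximal mean weight in a graph, a device also used for capacity bounds in~\cite{va}, and show that one uncounted wait per cycle is enough.

Section~\ref{sec:ind} contains the comparison of initial states. Section~\ref{sec:graph} bounds the capacity in terms of the graph, and Section~\ref{sec:source} turns a walk in the graph into a Markov input. The main theorems are stated and proved in Section~\ref{sec:main}.

\section{Indecomposability at Every Scale}\label{sec:ind}

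In this section, we bound the effect of the initial state with constants that do not involve the alphabet.

Fix $\eps\in(0,1/10)$, and put $\delta=\eps^{1/3}$ and $\lambda_\pm=(1\pm\eps)\lambda$. The letter $K$ denotes constants that depend only on the noise parameters, and $K_\eps$ denotes constants that may also depend on $\eps$. Both may change from line to line. The block length $k$ is fixed and sufficiently large in terms of $\eps$ and the noise parameters, so that, for instance, $K_\eps+\log(k+1)\le\eps k$. We write $h$ for differential entropy and set
$$
a(x)=\log\max(1,|x|),\qquad \Theta(t)=t+3k^{2/3}t^{1/3}.
$$
The function $\Theta$ is increasing, concave and subadditive, and $\Theta(K\eps k)\le K\delta k$.

Combining the Gaussian terms in (\ref{ch}), we obtain
\begin{equation}\label{rep}
Y_n=X_n+U_n+\rho_nG_n,\qquad \rho_{n+1}^2=1+\sigma_A^2X_n^2+\sigma_B^2(Y_n-E_n)^2,
\end{equation}
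where the $G_n$ are i.i.d.\ standard Gaussian and independent of $X,U,E$. The channel (\ref{ch}) has {\em initial deviation} $\rho_1=1$. We also allow any $\rho_1\ge1$, possibly random and correlated with the input, as long as $(\rho_1,X)$ is independent of $(G,U,E)$. Every block of (\ref{ch}) is a channel of this form.

For a standard Gaussian $G$, real $\mu$, $\kappa>0$ and $0<\beta<1$, we have
\begin{equation}\label{gauss}
\EE\log|\mu+\kappa G|\ge\tfrac12\log(\mu^2+\kappa^2)+\EE\log|G|,\qquad
\EE|\mu+\kappa G|^{-\beta}\le\frac{\EE|G|^{-\beta}}{(\mu^2+\kappa^2)^{\beta/2}}.
\end{equation}
Indeed, $e^{-z}\le1/(1+z)$ gives, for $t>0$,
$$
\EE e^{-t(\mu+\kappa G)^2}=\frac{e^{-t\mu^2/(1+2t\kappa^2)}}{\sqrt{1+2t\kappa^2}}\le\frac1{\sqrt{1+2t(\mu^2+\kappa^2)}}=\EE e^{-t(\mu^2+\kappa^2)G^2},
$$
and we integrate this using $\log y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$ and $\Gamma(\beta/2)y^{-\beta/2}=\int_0^\infty t^{\beta/2-1}e^{-ty}dt$.

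We also need three standard entropy bounds, obtained by comparison with Cauchy and geometric laws. For $Z$ with a density, $b>0$ and integer-valued $J$,
\begin{equation}\label{ent}
\begin{gathered}
h(Z)\le\log(\pi b)+\EE\log(1+Z^2/b^2),\qquad H(J)\le2+\EE\log(1+J^2),\\
H(J)\le2\sqrt{\EE J}\quad\text{if }J\ge0.
\end{gathered}
\end{equation}

Define the upper and lower {\em envelopes} of an input by $\su_1=\sd_1=\log\rho_1$ and
$$
\su_{n+1}=\max(\su_n-\lambda_-,a(x_n)),\qquad \sd_{n+1}=\max(\sd_n-\lambda_+,a(x_n)).
$$
The next lemma says that $\log\rho_n$ essentially stays between them, and that a dominant input erases the initial state.

\begin{lemma}\label{env}
There is $\beta\in(0,1)$, depending only on $\eps$ and $\sigma_B$, such that the following hold for every fixed input sequence and fixed initial deviations.

a) $\EE\rho_n^\beta\le K_\eps e^{\beta\su_n}$ and $\EE\rho_n^{-\beta}\le K_\eps e^{-\beta\sd_n}$. In particular, $(\log\rho_n-\su_n)^+$ and $(\sd_n-\log\rho_n)^+$ have second moments at most $K_\eps$.

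b) The total variation distance between the laws of $Y_{j+1}^k$ under initial deviations $\rho_1$ and $\rho_1'$ is at most $K_\eps\big(|\rho_1-\rho_1'|\,e^{-j\lambda_--a(x_j)}\big)^{\beta/2}$.
\end{lemma}

\begin{proof}
Write $B=B_2$. The derivative of $\log\EE|B|^\beta$ at $0$ is $-\lambda$, so for small $\beta$ we have $q:=e^{\beta\lambda_-}\EE|B|^\beta<1$ and $\EE|B|^{-\beta}\le e^{\beta\lambda_+}$.

a) By (\ref{rep}), $\EE\rho_{n+1}^\beta\le Ke^{\beta a(x_n)}+\EE|B|^\beta\,\EE\rho_n^\beta$. Hence $z_n=e^{-\beta\su_n}\EE\rho_n^\beta$ satisfies $z_{n+1}\le K+qz_n$ and is bounded. Next, given $U_n$ and $\rho_n$, the variable $Y_n-E_n$ is Gaussian with second moment at least $\max(\rho_n^2,e^{2a(x_n)}/K)$. By (\ref{gauss}),
$$
\EE\rho_{n+1}^{-\beta}\le\min\big(e^{\beta\lambda_+}\EE\rho_n^{-\beta},\,Ke^{-\beta a(x_n)}\big),
$$
and the second bound follows by induction.

b) Drive both channels by the same $G,U,E$. Then $|\rho_{n+1}-\rho'_{n+1}|\le\sigma_B|G_n||\rho_n-\rho_n'|$, so $\EE|\rho_{j+1}-\rho'_{j+1}|^\beta\le|\rho_1-\rho_1'|^\beta e^{-\beta j\lambda_-}$. Two Gaussian laws with the same mean and standard deviations $\rho,\rho'$ are within $|\rho-\rho'|/\max(\rho,\rho')$ in total variation. Given $Y_{j+1}$, the later outputs do not depend on the initial deviation. The distance in question is therefore at most $\EE(|\rho_{j+1}-\rho'_{j+1}|/\rho_{j+1})^{\beta/2}$. Now apply the Cauchy--Schwarz inequality and a).
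\end{proof}

With no input and no additive noise, $\log\rho_n$ would fall by $\lambda$ per cell on average. The following lemma shows that information can be conveyed only by slowing this fall.

\begin{lemma}\label{rise}
Let $(\rho_1,X)$ be random, with $\rho_1$ bounded and $\rho_1\ge e^p$. Then $D=\EE\log\rho_{j+1}-p+j\lambda$ is nonnegative, and
$$
I(\rho_1,X;Y_1^j)\le I(\rho_1,X;Y_1^j\,|\,E)\le D+3j^{2/3}D^{1/3}.
$$
Consequently, $C\le\lambda+3\lambda^{1/3}$ for every alphabet.
\end{lemma}

\begin{proof}
The first inequality holds because $E$ is independent of $(\rho_1,X)$. Put $\tilde\rho_1=e^p$ and $\tilde\rho_{n+1}=\sigma_B|Y_n-E_n|$. Then $\tilde\rho_n\le\rho_n$, and $\tilde\rho_n$ is a function of $(Y_1^{n-1},E)$. Let
$$
\Lambda_n=\tfrac12\log\frac{(X_n+U_n)^2+\rho_n^2}{\tilde\rho_n^2}\ge0,\qquad D_n=\EE\Lambda_n.
$$
By (\ref{gauss}), $\EE\log\tilde\rho_{n+1}\ge\EE\log\tilde\rho_n+D_n-\lambda$. Hence $\sum_{n\le j}D_n\le D$.

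For $b>0$, let $J=\lfloor\Lambda_n/b\rfloor$. Given $J$, the second moment of $Y_n/\tilde\rho_n$ is at most $e^{2b(J+1)}$. Also $h(Y_n|\rho_1,X,Y_1^{n-1},E)\ge\EE\log\tilde\rho_n+\frac12\log2\pi e$. Therefore
$$
I(\rho_1,X;Y_n|Y_1^{n-1},E)\le h(Y_n/\tilde\rho_n)-\tfrac12\log2\pi e\le H(J)+D_n+b\le2\sqrt{D_n/b}+D_n+b.
$$
The infimum over $b$ is $D_n+3D_n^{1/3}$. Summing over $n$ and using concavity proves the bound. The last claim follows on letting $j\to\infty$, because $\EE\log\rho_{j+1}$ is bounded for a fixed alphabet.
\end{proof}

The next lemma, proved in Appendix~\ref{appA}, is a continuity estimate that does not involve the number of levels. In it and in the proposition that follows, $p,r\ge0$, and the initial deviation $\rho$ and input $X=X_1^k$ satisfy
\begin{equation}\label{hyp}
p\le\log\rho\le p+1,\qquad a(X_n)\le p+r\quad(1\le n\le k).
\end{equation}
Their output is $Y=Y_1^k$.

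\begin{lemma}\label{cont}
Assume (\ref{hyp}), and let $0\le j<k$ and $0<\zeta<1$. Suppose that, for each $x$, the conditional laws of $Y_{j+1}^k$ and of a random vector $\tilde Y$ given $X=x$ are within $\zeta$ in total variation. Then
$$
I(X;Y_{j+1}^k)\le I(X;\tilde Y)+2+K_\eps\sqrt\zeta\,k(k+r).
$$
\end{lemma}

We can now compare two initial states. Up to lower order terms, reducing the initial deviation costs nothing, and multiplying it by $e^t$ costs at most $t$ nats.

\begin{proposition}\label{comp}
Assume (\ref{hyp}) and let $t\ge0$. Let $Y'$ be the output for the same input and a possibly random initial deviation $\rho'$ with $0\le\log\rho'\le p+t$.

a) $I(\rho,X;Y)\le I(X;Y')+\Theta(t)+K\delta k+\eps r$.

b) If $p+t+\eps k\le a(v_1)$, the same holds with $\log M$ in place of $\Theta(t)$.
\end{proposition}

\begin{proof}
a) Put $b_n=p+t+\eps k-(n-1)\lambda_-$. Let $\tau$ be the first $n\le k$ with $a(X_n)>b_{n+1}$, or $k+1$ if there is none. Conditioning on $\tau$ lowers $I(\rho,X;Y)$ by at most $\log(k+1)$ and does not raise $I(X;Y')$. So we may assume that $\tau$ is constant. For both initial deviations, induction gives
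\begin{equation}\label{below}
0\le\su_n\le b_n\qquad(n\le\tau).
\end{equation}
By Lemma~\ref{env}, the quantity $D$ of Lemma~\ref{rise} for $j=\tau-1$ is thus at most $t+K\eps k$. This settles the case $\tau=k+1$.

Let $\tau\le k$, and put $\hat X=\lfloor e^{-b_\tau}X_\tau\rfloor$. By the chain rule,
\begin{equation}\label{split}
I(\rho,X;Y)\le H(\hat X)+I(\rho,X;Y_1^\tau|\hat X)+I(X;Y_{\tau+1}^k|\hat X)+I(\rho,Y_1^\tau;Y_{\tau+1}^k|X),
\end{equation}
where the last two terms vanish if $\tau=k$.

In the second term, condition also on $E$, and fix the value of $\hat X$. By Lemma~\ref{rise}, the first $\tau-1$ outputs contribute at most
$$
\EE\log\rho_\tau-p+(\tau-1)\lambda+3k^{2/3}(t+K\eps k)^{1/3}.
$$
Since $|Y_\tau-e^{b_\tau}\hat X|\le e^{b_\tau}+\alpha_2+\rho_\tau|G_\tau|$, we get $h(Y_\tau)\le b_\tau+K_\eps$ from (\ref{ent}), (\ref{below}) and Lemma~\ref{env}. So $Y_\tau$ contributes at most $b_\tau+K_\eps-\EE\log\rho_\tau$. The terms $\EE\log\rho_\tau$ cancel, and the second term of (\ref{split}) is at most $\Theta(t+K\eps k)\le\Theta(t)+K\delta k$.

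For the third term, note that $|\rho-\rho'|e^{-\tau\lambda_--a(X_\tau)}\le e^{1-\eps k}$. By Lemma~\ref{env} b), we may apply Lemma~\ref{cont}, given $\hat X$, with $\zeta=K_\eps e^{-\beta\eps k/2}$. The third term is therefore at most $I(X;(Y')_{\tau+1}^k|\hat X)+2+\eps(k+r)$.

The fourth term equals $I(\rho,Y_1^\tau;Y_{\tau+1}|X)\le h(Y_{\tau+1}|X)-\EE\log\rho_{\tau+1}$. Here $\su_{\tau+1}=a(X_\tau)\le\sd_{\tau+1}$, so this is at most $K_\eps$ by (\ref{ent}) and Lemma~\ref{env}.

On the other hand,
$$
I(X;Y')\ge H(\hat X)-H(\hat X|Y'_\tau)+I(X;(Y')_{\tau+1}^k|\hat X),
$$
and $H(\hat X|Y_\tau')\le H(\hat X-\lfloor e^{-b_\tau}Y_\tau'\rfloor)\le K_\eps$ by (\ref{ent}), (\ref{below}) and Lemma~\ref{env}. Together these estimates prove a).

b) Now $X_n=v_0$ for all $n<\tau$. The second term of (\ref{split}) is then at most $H(X_\tau)+I(\rho;\rho G_1|X_\tau)\le\log M+1$, and the other terms are bounded as before. If $\tau=k+1$, the input is constant and $I(\rho,X;Y)\le1$.
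\end{proof}

\section{A Graph of Noise Levels}\label{sec:graph}

In this section, we bound the capacity by the weight of a walk of a special form in a finite graph.

Put $\ell(x)=\lceil a(x)/\lambda_+\rceil$ and $\ell_i=\ell(v_i)$. The vertices are the integers in $[\ell_0,\ell_{M-1}]$. A word $x_1^k$ {\em leads} from $u$ to
$$
u'=\max\Big(u-k,\ \max_{1\le i\le k}\big(\ell(x_i)-k+i\big)\Big).
$$
Let $\W(u,u')$ be the set of words leading from $u$ to $u'$. If it is nonempty, then $(u,u')$ is an edge. Its {\em weight} $R(u,u')$ is the maximum of $I(X_1^k;Y_1^k)$ over inputs in $\W(u,u')$, with initial deviation $e^{\lambda_+u}$. Every word of $\W(u,u')$ satisfies $a(x_i)\le\lambda_+(u'+k-i)$, and hence
\begin{equation}\label{step}
\su_1\le\lambda_+(u'+k)\quad\Longrightarrow\quad\su_{k+1}\le\lambda_+u'+2\eps\lambda k.
\end{equation}
Call an edge {\em silent} if $u'=u-k$. By (\ref{step}) and Lemmas~\ref{env} and~\ref{rise},
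\begin{equation}\label{silent}
R(u,u-k)\le K\delta k.
\end{equation}

\begin{proposition}\label{conv}
Fix the alphabet and let $N$ be sufficiently large. For any input $X_1^{Nk}$ to (\ref{ch}), let $u_0=\ell_0,u_1,\dots,u_N$ be the walk along which its $N$ blocks lead. Then
$$
I(X_1^{Nk};Y_1^{Nk})\le\sum_{j=1}^N\EE R(u_{j-1},u_j)+K\delta kN.
$$
\end{proposition}

\begin{proof}
Let $X_{(j)}$, $Y_{(j)}$ and $\rho_{(j)}$ be the input, output and initial deviation of block $j$. Put $p_j=\lfloor\log\rho_{(j)}\rfloor$ and $S_j=(p_j,u_{j-1},u_j)$, and let $S_0$ be constant. Revealing $S_j$ just before $Y_{(j)}$ gives
$$
I(X_1^{Nk};Y_1^{Nk})\le\sum_jH(S_j|S_{j-1})+\sum_jI(\rho_{(j)},X_{(j)};Y_{(j)}|S_j).
$$
We have $u_{j-1}-u_j\le k$ and, by Lemma~\ref{env}, $\EE(p_{j-1}-p_j)^+\le Kk$. Moreover, $u_N$ and $\EE p_N$ are bounded in $N$. By telescoping, the averages over $j$ of $\EE|u_j-u_{j-1}|$ and $\EE|p_j-p_{j-1}|$ are at most $Kk$. By (\ref{ent}) and concavity, the first sum is at most $KN\log k$.

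Given $S_j$, apply Proposition~\ref{comp} a) with
$$
\rho'=e^{\lambda_+u_{j-1}},\qquad t_j=(\lambda_+u_{j-1}-p_j)^+,\qquad r_j=t_j+\lambda_+(u_j+k-u_{j-1}).
$$
For $j\ge2$ we have $\lambda_+u_{j-1}\le\sd_{(j-1)k+1}+\lambda_+$. Hence $\EE t_j\le K_\eps$ and $\EE\Theta(t_j)\le K\delta k$. The number $t_1$ does not depend on $N$, and $\sum_j\EE r_j\le KkN$ by telescoping. The bound follows.
\end{proof}

A walk $u_0,\dots,u_n$ can be repeated after the noise has been left to decay for about
$$
w=(u_n-u_0)^+
$$
cells. The next lemma finds a walk that pays for this wait. The walk is either short or lies above enough levels for its positions to be numbered. We call the symbol $v_0$ a {\em rest}, and we put $L=k^2/\eps$.

\begin{lemma}\label{walk}
There are $K_1$, depending only on the noise parameters, and an integer $n_0\ge1/\eps$, depending only on $\eps$ and $k$, with the following property. If $c_1=C-K_1\delta>0$, there is a walk $u_0,\dots,u_n$, $n\ge1$, such that
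\begin{itemize}
\item[(P1)] $\W(u_0,u_1)$ contains a word that is not all rests, and $\ell_1-k\le u_n\le u_1+k$;
\item[(P2)] either $n\le n_0$, or $\ell_i\le\min(u_1,\dots,u_n)$ for some $i\ge\sqrt n$;
\item[(P3)] $\sum_{j=1}^nR(u_{j-1},u_j)\ge c_1(kn+w+L)$;
\item[(P4)] $\ell_1-u_0\le k+(\log M)/c_1$.
\end{itemize}
\end{lemma}

\begin{proof}
A walk decomposes into simple cycles and a path of bounded length. By Proposition~\ref{conv} and (\ref{known}), some simple cycle, with $N$ edges say, has weight at least $(C-K\delta)kN$. Choose an integer $N_0$ such that $(k+L)(\sqrt N+3)\le\eps N$ whenever $N>N_0$. We first obtain (P1), (P2) and (P3), the last with a rate $C-K\delta$. Note that an edge $(u,u')$ of positive weight has a word that is not all rests, and so $u'>\ell_1-k$.

{\bf Case 1: $N\le N_0$.} Start with an edge of positive weight, go around the cycle $q=\lceil(L+2)/\eps\rceil$ times, and traverse the first edge once more. Then $u_n=u_1$ and $n\le n_0:=qN_0+1$. Each edge descends by at most $k$, so $w\le kN$. Thus $kn+w+L\le(1+\eps)qkN$, and (P1)--(P3) hold.

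{\bf Case 2: $N>N_0$.} Let $i=\lceil\sqrt N\rceil$. Put $\ell^*=\ell_i$ if $i<M$, and $\ell^*=\infty$ otherwise. Call an edge {\em high} if it ends at a vertex $\ge\ell^*$, and {\em low} otherwise. If all edges of the cycle are high, take the cycle itself, started with an edge of positive weight.

Otherwise, define the {\em pieces} of the cycle to be the maximal runs of high edges and the individual low edges that are not silent. Since the cycle is simple, different pieces end at different vertices. A run ends in $[\ell^*,\ell^*+k)$, so there are at most $k$ runs. A low edge that is not silent ends at $\ell(x)-j$ for some level $x$ and some $0\le j<k$. Either $x$ is among the first $i$ levels, or this endpoint lies in $(\ell^*-k,\ell^*)$. In total there are at most $k(i+2)$ pieces.

Each edge outside the pieces is silent and descends by exactly $k$. So $k$ times the number of these edges equals the total net ascent of the pieces. Each piece has net ascent at least $-k$. Summing over the pieces, each with its own $n$ and $w$, we get
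$$
\sum(kn+w+L)\le kN+(k+L)k(i+2)\le(1+\eps)kN.
$$
By (\ref{silent}), the pieces have total weight at least $(C-K\delta)kN$. So one of them satisfies (P3). If it is a low edge, then (P1) holds because its weight is positive, and (P2) holds because $n=1$. If it is a run, then $u_0<\ell^*\le u_1,\dots,u_n$ and $u_n<\ell^*+k$. This gives (P1) and (P2), since a word of rests cannot ascend.

It remains to arrange (P4). Put $u^*=\ell_1-k$, and suppose that $u^*-u_0>(\log M)/c_1$. By (P1), $u_1>u^*$, so $\W(u^*,u_1)=\W(u_0,u_1)$. Replace $u_0$ by $u^*$. This preserves (P1) and (P2), and it reduces $w$ by $u^*-u_0$. Since $\lambda_+u^*+\eps k\le a(v_1)$, Proposition~\ref{comp} b) applies with $r=\lambda_+(u_1+k-u_0)\le\lambda_+(kn+w)$. The weight therefore drops by at most $\log M+K\delta(kn+w)$. The reduction of $w$ pays for $\log M$, and a sufficiently large $K_1$ absorbs the other term.
\end{proof}

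\section{Construction of Markov Inputs}\label{sec:source}

In this section, we realize the walk of Lemma~\ref{walk} by a Markov chain. The construction starts from Feinstein's independent block process~\cite{feinstein} and adds markers from which the chain can read its position.

\begin{proposition}\label{source}
There are $K_2$, depending only on the noise parameters, and $m_1$, depending also on $\eps$, such that the following hold for every alphabet with $c=C-K_2\delta>0$ and every $m\ge2m_1$.

a) $C^{(m)}\ge\Psi(c)$.

b) $C^{(m)}\ge c$ if $m\ge m_1+(\log M)/c$.

c) $C^{(m)}\ge c$ if $\ell_{M-1}-\ell_0\le m/4$.
\end{proposition}

\begin{proof}
Take the walk of Lemma~\ref{walk}. We use $C\le K$, from Lemma~\ref{rise}, to absorb factors $1+K\eps$ into $K_2\delta$. In particular, we may assume $c\le c_1/(1+3\eps)$.

{\bf Step 1: the input.} The input is the stationary version of a sequence of i.i.d.\ frames, and is therefore ergodic. A frame consists of a body, a pause and a wait, in this order.

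The {\em body} contains $n$ independent blocks, each followed by $\lceil3\eps k\rceil$ rests. Block $j$ has a law attaining $R(u_{j-1},u_j)$, with one modification. In the first block, the first symbol other than a rest must have a fixed position. Conditioning on this position costs at most $\log(k+1)$ nats. If the best conditional law is the word of rests, we use the word in (P1) instead.

For each multiple $j<n$ of $n_0$, we insert before block $j+1$ a {\em label} of $k+1$ symbols from $\{v_1,\dots,v_i\}$, followed by one rest. Here $i$ is as in (P2), and the labels are chosen distinct, which is possible because $i^2\ge n$. The body ends with $k+2$ copies of $v_1$ and then $2k$ rests. Let $T_0$ be its length plus $2$. Then $T_0\le(1+K\eps)kn+Kk$.

The {\em wait} consists of $T=\lceil(\mu+1)\xi\rceil$ rests, where $\xi$ is exponential with mean $1$ and $\mu\ge0$ will be chosen later. Thus $T$ is geometric, $T\ge\mu\xi$ and $\EE T\le\mu+2$.

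The {\em pause} is either empty or {\em full}. A full pause is used only when $w\le km$. To define it, let
$$
w_1=(u_n-\max(u_0,\ell_1))^+,\qquad w_2=(\ell_1-u_0)^+,
$$
so that $w_1+w_2\le w+k$ by (P1). Divide $\lceil(1+3\eps)w_1\rceil$ rests into at most $4k$ nonempty runs of length at most $m/2$. Follow the $j$-th run by $k+2+j$ copies of $v_1$, and finish with $\lceil(1+3\eps)w_2\rceil$ rests. The full pause has length at most $(1+3\eps)w+Kk^2$.

{\bf Step 2: the Markov property.} A {\em marker} is a maximal run of more than $k$ symbols none of which is a rest. Blocks are flanked by rests, so the markers are exactly the labels and the inserted runs of $v_1$. Within a frame they are pairwise distinct.

Let $z$ be the length of the longest run of rests in the pause, with $z=0$ if it is empty. Consider the stretch from one marker to the next, both included. It consists of at most $m_2$ symbols, where $m_2$ depends only on $k$ and $n_0$, together with one run made of at most $z$ rests from the pause and possibly a wait. Hence a window of length $z+2m_2+1$ contains either a marker with both its neighbors or more than $z+m_2$ consecutive rests. The latter happens only at a wait.

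In both cases the position in the frame can be followed to the end of the window. Indeed, everything except the wait has fixed length, and the end of the wait is revealed by the next symbol that is not a rest. The blocks are independent and $T$ is memoryless, so the window determines the law of the next symbol given the whole past. The input is thus Markov of order $z+2m_2+1$. Put $m_1=2m_2+2k+2$.

{\bf Step 3: the information in a frame.} Suppose that $\su\le\lambda_+u_n$ at the start of a body. By (P1) and (\ref{step}), we have $\su\le\lambda_+u_j$ after block $j$ and its rests. Labels preserve this by (P2). The closing run of $v_1$ leaves $\su\le\lambda_+(u_n+k)$, and the last $2k$ rests restore $\su\le\lambda_+u_n$. The pause and the wait preserve that bound. Since the channel starts with $\su_1=0$, these bounds hold in every complete frame.

At the start of the next body we also have $\su\le\lambda_+u_0+t$, where
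\begin{equation}\label{t}
t=0\ \text{ for a full pause},\qquad t=(\lambda_+w-\lambda_-T)^+\ \text{ for an empty pause}.
\end{equation}

Condition on the initial phase and on all waiting times. This does not increase the mutual information, because they affect the output only through the input. The blocks are now independent, so the mutual information is at least the sum of the terms $I(X_{(j)};Y_{(j)})$ over complete blocks.

At the start of a block, let $J=\lceil(\log\rho-\su)^+\rceil$. This variable is independent of the block, and $\EE J$ and $H(J)$ are at most $K_\eps$. Conditioning on $J$ and applying Proposition~\ref{comp} a), we get for $j\ge2$
$$
I(X_{(j)};Y_{(j)})\ge R(u_{j-1},u_j)-K\delta k-\eps\lambda_+(u_j+k-u_{j-1}).
$$
For $j=1$ there is an additional loss of at most $\min(\Theta(t),k\log M)$, since $R(u_0,u_1)\le k\log M$. As $t\le\lambda_+w$, we have $\Theta(t)-t\le K(\delta w+\delta^{-1/2}k)\le K\delta(w+L)$. By (P3), the blocks of a body together contribute at least
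\begin{equation}\label{yield}
\big[(C-K\delta)(kn+w+L)-\min(t,k\log M)\big]^+.
\end{equation}
By the renewal reward theorem, the information rate is at least the mean of (\ref{yield}) divided by the mean length of a frame.

{\bf Step 4: proof of a).} Use the empty pause. The order is at most $m_1$, and the mean frame length is at most $T_0+\mu$. By (\ref{t}), $t\le\lambda(w-\mu\xi)^++2\eps\lambda w$. So, for $K_2$ large, (\ref{yield}) is at least
\begin{equation}\label{yield2}
\big[c(T_0+w)-\lambda(w-\mu\xi)^+\big]^+.
\end{equation}
If $c\ge\lambda$ or $w=0$, then $\mu=0$ gives rate $c$. Otherwise put $\theta=c/\lambda$, and choose $\mu$ with $e^{-\theta w/\mu}=1-\theta$. Keeping only the event $\mu\xi\ge(1-\theta)w$, we see that the mean of (\ref{yield2}) is at least
$$
cT_0e^{-(1-\theta)w/\mu}+\lambda\int_{(1-\theta)w}^{w}e^{-y/\mu}dy
=e^{-(1-\theta)w/\mu}(cT_0+\lambda\theta\mu)=\Psi(c)(T_0+\mu).
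$$

{\bf Step 5: proof of b) and c).} Take $\mu=0$. If $cw\ge k\log M$, use the empty pause. Then (\ref{yield}) is at least $c(T_0+w)-k\log M\ge cT_0$, and we are done.

Otherwise $w\le km$ under either hypothesis, and we use the full pause. Then $t=0$ and the mean frame length is at most $(1+K\eps)(kn+w+L)$, so the rate is at least $c$. In b), (P4) gives $z\le\max(m/2,\,2k+1+(\log M)/c)$. In c), $w_2\le m/4$ gives $z\le m/2$. In both cases $z+2m_2+1\le m$.
\end{proof}

\section{Main Results}\label{sec:main}

For the proofs, we define $C_\circ$ as the lower limit of $C(\{v,v'\})$ as $a(v')-a(v)\to\infty$. Theorem~\ref{examples} a) shows that this agrees with the definition in the introduction. The functions $\Psi$ and $F$ are those of (\ref{F}), and the noise parameters are fixed as in (ii) and (iii). Our first theorem is a guarantee for all alphabets.

\begin{theorem}\label{uniform}
For every $\eta>0$ there is $m_0$, depending only on $\eta$ and the noise parameters, such that for every finite alphabet and every $m\ge m_0$,

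a) $C^{(m)}\ge F(C)-\eta$;

b) $C^{(m)}\ge C-\eta$ whenever $C\ge(\log M)/m+\eta$.
\end{theorem}

The second theorem shows that neither statement can be improved. For $0\le\theta<1$ and $V>1$, let
$$
\X_V=\{0\}\cup\{V+i:\ i\in\mathbb{Z},\ 0\le i<V^\theta\}.
$$

\begin{theorem}\label{examples}
a) $\lim_{V\to\infty}C(\{0,V\})=C_\circ<\lambda$.

b) Let $C_\circ<c<\lambda$ and $\theta=c/\lambda$. As $V\to\infty$, the alphabets $\X_V$ satisfy $C\to c$, and
$$
C^{(m)}\to F(c)<c\qquad\text{if }m\to\infty\text{ and }m=o(\log M).
$$
Moreover, for each fixed $\omega\in(0,1)$, we have $\limsup C^{(m)}<c$ if $m\le\omega(\log M)/c$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{uniform}]
We begin with b). Choose $\eps$ with $K_2\delta\le\eta/2$, and let $c=C-K_2\delta$. Since $C\le K$,
$$
\frac{\log M}{c}\le m\,\frac{C-\eta}{C-\eta/2}\le m(1-\eta/K)\le m-m_1
$$
for large $m$. So Proposition~\ref{source} b) applies.

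For a), note that $\Psi$ is uniformly continuous and $\Psi(0)=0$. Proposition~\ref{source} a), with $\eps$ small, gives $C^{(m)}\ge\Psi(C)-\eta$. If $\ell_{M-1}-\ell_0\le m/4$, then Proposition~\ref{source} c) gives $C^{(m)}\ge C-\eta$. Otherwise $a(v_{M-1})-a(v_0)\ge\lambda_+(m/4-1)$, so for large $m$ the subalphabet $\{v_0,v_{M-1}\}$ has capacity at least $C_\circ-\eta$. Applying b) to it gives $C^{(m)}\ge C_\circ-3\eta$; this inequality is trivial if that capacity is below $2\eta$. In all cases $C^{(m)}\ge F(C)-3\eta$, and $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{examples}]
The inequality $C_\circ<\lambda$ is proved in Appendix~\ref{appC}. Fix $\theta\in[0,1)$, and call a nonzero input a {\em pulse}. Put
$$
d=\frac{\log V}{\lambda},\qquad\psi(y)=\big(\theta-(1-y)^+\big)^+.
$$

\underline{\bf Lower bound on $C$.} Send independent uniform pulses, each followed by $\lceil(\log2V)/\lambda_-\rceil$ zeros. Then $\su_n=0$ at each pulse, so $H(X_n|Y_n)\le K_\eps$ by (\ref{ent}) and Lemma~\ref{env}. Each pulse conveys at least $\theta\log V-K_\eps$ nats. Letting $V\to\infty$ and then $\eps\to0$, we obtain $\liminf C\ge\theta\lambda$.

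\underline{\bf Upper bound for stationary inputs.} Fix $\eps$ and $k$, and let $V$ be large. In Appendix~\ref{appB} we prove that
\begin{align}
R(u,u')&\le k(C_\circ+K\delta)&&\text{if }u\ge\ell_1-k/\delta,\label{top}\\
R(u,u')&\le Kk+(\theta\log V-\lambda_+u)^+&&\text{for every edge.}\label{all}
\end{align}
We insert these bounds into Proposition~\ref{conv}.

A block of zeros follows either a silent edge or an edge with only one word, so its weight is at most $K\delta k$. A block with a pulse to which (\ref{top}) does not apply has $u_j+k-u_{j-1}>k/\delta$. The numbers $u_j+k-u_{j-1}$ are nonnegative and sum to $kN+O(1)$, so there are at most $\delta N+O(1)$ such blocks. Finally, suppose that exactly $T$ zeros separate the first pulse of block $j$ from the preceding pulse. Then $u_{j-1}\ge(\ell_1-T)^+$, and hence
$$
(\theta\log V-\lambda_+u_{j-1})^+\le\lambda d\,\psi(T/d)+\eps\lambda T.
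$$

Consider a stationary ergodic input that is not identically zero. Let $\nu(T)$ be the frequency per cell of maximal runs of exactly $T$ zeros, so that $\sum_TT\nu(T)\le1$. Then
$$
P(X_1=\dots=X_k=0)\ge\sum_{T\ge k/\delta}(T-k)\nu(T)\ge\sum_{T\ge k/\delta}T\nu(T)-\delta.
$$
Also $\psi(T/d)=0$ for $T<k/\delta$, because $V$ is large. Dividing the bound of Proposition~\ref{conv} by $Nk$ and letting $N\to\infty$, we conclude that
\begin{equation}\label{runs}
I(X;Y)\le C_\circ\Big(1-\sum_{T\ge k/\delta}T\nu(T)\Big)+\lambda\sum_{T\ge k/\delta}\nu(T)\,d\,\psi(T/d)+K\delta.
\end{equation}
Since $\psi(y)\le\theta y$, (\ref{runs}) and (\ref{known}) give $\limsup C\le\max(C_\circ,\theta\lambda)$. For $\theta=0$ this completes a). For $\theta=c/\lambda$ it proves $C\to c$.

\underline{\bf Upper bound for Markov inputs.} Let $\theta=c/\lambda$ and $0<\omega<1$. With $\xi$ exponential of mean $1$, define
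$$
\phi(\omega)=\sup_{\mu\ge0}\frac{\EE\psi(\omega+\mu\xi)}{\omega+\mu}.
$$
Suppose that the input is Markov of order $m=\lfloor\omega d\rfloor$. Once a run of zeros has length $m$, it ends with the same probability at each further cell. So the runs of length at least $m$ are distributed as $T=m+\lfloor\mu d\xi\rfloor$ for some $\mu\ge0$, and they satisfy
$$
d\,\EE\psi(T/d)\le d\,\phi(\omega)(\omega+\mu)\le\phi(\omega)(\EE T+2).
$$
Their frequency is at most $1/m$. For $T<m$ we have $d\,\psi(T/d)\le T\psi(\omega)/\omega\le T\phi(\omega)$, because $\psi(y)/y$ is nondecreasing on $(0,1]$. Thus (\ref{runs}) gives
\begin{equation}\label{markovub}
\limsup_{V\to\infty}C^{(\lfloor\omega d\rfloor)}\le\max\big(C_\circ,\lambda\phi(\omega)\big).
\end{equation}

We have $\psi(y)<\theta y$ for all positive $y\ne1$. The ratio defining $\phi(\omega)$ is therefore less than $\theta$ for each $\mu$. It is continuous in $\mu$ and tends to $0$ at infinity, so $\phi(\omega)<\theta$. Since $\log M\sim cd$, the last assertion of b) follows from (\ref{markovub}) with a slightly larger $\omega$.

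For $\omega<1-\theta$, put $\theta'=\theta/(1-\omega)$. Then
$$
\EE\psi(\omega+\mu\xi)=\mu\big(e^{-(1-\omega-\theta)/\mu}-e^{-(1-\omega)/\mu}\big)\le\mu\max_{x>0}\big(e^{-(1-\theta')x}-e^{-x}\big)=\frac{\mu}{\lambda}\Psi(\lambda\theta').
$$
Letting $\omega\to0$ in (\ref{markovub}), we get $\limsup C^{(m)}\le\max(C_\circ,\Psi(c))=F(c)$ whenever $m=o(\log M)$. Theorem~\ref{uniform} a) gives the matching lower bound when $m\to\infty$.
\end{proof}

Let $\Delta(m,M)$ be the supremum of $C-C^{(m)}$ over all alphabets with $M$ levels.

\begin{corollary}
a) As $m\to\infty$, $\sup_M\Delta(m,M)$ decreases to $\max_{c\ge0}(c-F(c))>0$.

b) Let $m_j\to\infty$. Then $\Delta(m_j,M_j)\to0$ if and only if $\limsup_j(\log M_j)/m_j\le C_\circ$.

c) As $m\to\infty$, $C^{(m)}\ge C/e-o(1)$ uniformly over all alphabets. Conversely, let $\eta>0$ and let $\sigma_B$ be sufficiently small. Then for every $m$ there is an alphabet with $C\ge2-\eta$ and $C^{(m)}\le2/e+\eta$.
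\end{corollary}

\begin{proof}
Statement a) follows from the two theorems, since $C^{(m)}$ is nondecreasing in $m$.

For b), suppose that $m$ is large and $(\log M)/m\le C_\circ+\eta$. If $C\ge C_\circ+2\eta$, use Theorem~\ref{uniform} b). Otherwise $F(C)\ge C-2\eta$, and we use Theorem~\ref{uniform} a). Thus $\Delta(m,M)\le3\eta$. Conversely, suppose that $(\log M_j)/m_j\ge c'>C_\circ$ along a subsequence. Apply Theorem~\ref{examples} b) with $C_\circ<c<\min(c',\lambda)$, $\omega=c/c'$ and $V^\theta=M_j-1$.

For c), use $F(c)\ge c/e$. As $\sigma_B\to0$ we have $\lambda\to\infty$, and so $F(2)\to2/e$, because $C_\circ\le\log2<2/e$.
\end{proof}

Numerically, the limit in a) is about $0.282\,\lambda$ when $\sigma_B\le0.3$.

\section{Conclusion and Future Work}

We have found the exact rate that Markov inputs of large order can guarantee over all finite alphabets for the channel (\ref{ch}), and the order at which they become uniformly optimal for $M$ levels. The obstruction is the inability to count a long run of one symbol. In our examples, an input driven by a counter with $O(\log M)$ states comes arbitrarily close to capacity. This suggests adding such a counter to the input trellis when the algorithms of~\cite{vontobel,han} are adapted to flash channels.

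Our results concern gaps that do not vanish. They do not determine how fast $C^{(m)}$ converges for one fixed alphabet, and we have not tried to optimize $m_0$. It would also be useful to compute $C_\circ$, and to find the analog of $F$ for the two dimensional model of~\cite{asadi}.

\section*{Appendices}\appendix

\section{Proof of Lemma~\ref{cont}}\label{appA}

Write the two conditional laws as $(1-\zeta)P_x+\zeta Q_x$ and $(1-\zeta)P_x+\zeta Q'_x$. Let $I_P$ and $I_Q$ be the mutual informations of the channels $P$ and $Q$ with input $X$. Revealing which component of the mixture is used shows that
$$
I(X;Y_{j+1}^k)\le(1-\zeta)I_P+\zeta I_Q,\qquad I(X;\tilde Y)\ge(1-\zeta)I_P-\log2.
$$
Let $f_x$ be the density of $Y_{j+1}^k$ given $X=x$. Let $q$ denote a product of Cauchy densities of scale $b=e^{p+r+1}$, and put $\Lambda=\log(f_x/q)(Y_{j+1}^k)$. The measure $\zeta Q_x$ has density at most $f_x$, so the Cauchy--Schwarz inequality gives
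$$
\zeta I_Q\le\max_x\zeta D(Q_x\|q)\le\zeta\log(1/\zeta)+\sqrt\zeta\,\max_x\|\Lambda^+\|_2,
$$
where the norm is taken given $X=x$.

Let $\Lambda'=\log\big(f(Y_1^k|\rho,x,E)/q(Y_1^k)\big)$, where $f$ is the conditional density of the whole output. Then
$$
\EE e^{\Lambda-\Lambda'}=\int q(y_1^j)f_x(y_{j+1}^k)\,dy_1^k=1,
$$
so $\|(\Lambda-\Lambda')^+\|_2\le\sqrt2$. By (\ref{rep}),
$$
\Lambda'\le\sum_{n=1}^k\big[\log(\pi b/\rho_n)+\log(1+Y_n^2/b^2)\big].
$$
Since $p-k\lambda_+\le\sd_n\le\su_n\le\log b$, Lemma~\ref{env} gives $\|(\Lambda')^+\|_2\le K_\eps k(k+r)$. The lemma follows.

\section{Proofs of (\ref{top}) and (\ref{all})}\label{appB}

Let $X=X_1^k$ attain $R(u,u')$, with initial deviation $\rho=e^{\lambda_+u}$ and output $Y$. Let $Z_n$ be the indicator that $X_n$ is a pulse.

{\bf Proof of (\ref{top}).} Here $\rho/V$ lies in the fixed interval $[e^{-\lambda_+k/\delta},2e^{\lambda_+}]$. Take a two-level alphabet $\{v,v'\}$ with $a(v')-a(v)$ large. Let $X'$ be the pattern $Z$ written with $v$ for $0$ and $v'$ for $1$, and let $Y'$ be its output with initial deviation $e^p=\rho|v'|/V$.

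Let $V\to\infty$ and $a(v')-a(v)\to\infty$, along a sequence on which the input word has a constant pattern $z$ and $\rho/V\to\rho_*$. Consider the process
$$
Y^*_1=z_1+\rho_*G_1,\qquad Y^*_n=z_n+A_nz_{n-1}+B_nY^*_{n-1}.
$$
By (\ref{rep}) and Fatou's lemma, the conditional densities of $Y/V$ and of $Y'/v'$ have lower limits at least the density of $Y^*$, at every point with nonzero coordinates. By Scheff\'e's argument, both laws converge to that of $Y^*$ in total variation. Every sequence has a subsequence of this kind, so the distance between the two laws tends to $0$ uniformly in $u$ and in the input word.

Lemma~\ref{cont}, with $j=0$ and $r\le Kk/\delta$, now gives
$$
R(u,u')\le I(X';Y')+3
$$
once $V$ and $a(v')-a(v)$ are large enough. By the definition of $C_\circ$, we may choose such a pair with $C(\{v,v'\})\le C_\circ+\delta$.

Send independent copies of $X'$ over this two-level channel, separated by $\lceil4\eps k\rceil$ copies of $v$. Since $\lambda_->1/2$, each block starts with $\su\le a(v')-2\eps k$. By Lemma~\ref{env}, its initial deviation is at most $e^{a(v')-\eps k}$ on an event of probability at least $1-\eps$, and this event is independent of the block. On this event, apply Proposition~\ref{comp} with $r=\lambda_+k/\delta$. If $p\ge a(v')-\eps k$, use a) with $t=0$; otherwise use b) with $p+t=a(v')-\eps k$. Revealing the event costs at most $\log2$, and $I(X';Y')\le k\log2$. So each block conveys at least $I(X';Y')-K\delta k$ nats. Hence
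$$
I(X';Y')-K\delta k\le(k+\lceil4\eps k\rceil)(C_\circ+\delta),
$$
which proves (\ref{top}).

{\bf Proof of (\ref{all}).} We have $I(X;Y)\le k\log2+I(X;Y|Z,U,E)$. Given $Z,U,E$ and $Y_1^{n-1}$, the deviation $\rho_n$ is known within a factor of $2$, and $0\le X_n-VZ_n\le V^\theta Z_n$. The Gaussian maximum entropy bound gives
$$
I(X;Y_n|Y_1^{n-1},Z,U,E)\le K+\EE\big[Z_n\log^+(V^\theta/\rho_n)\big].
$$
Fix the input word and use Lemma~\ref{env}. At the first pulse, $\sd_n\ge\lambda_+(u-k)$, so the expectation is at most $(\theta\log V-\lambda_+u)^++Kk$. At each later pulse, $\sd_n\ge\log V-\lambda_+k$, so the expectation is at most $\beta^{-1}\EE(V^\theta/\rho_n)^\beta\le1$ for large $V$. Summing over $n$ proves (\ref{all}).

\section{Proof of $C_\circ<\lambda$}\label{appC}

If $\sigma_B^2<e^\gamma/2=0.8905\ldots$, then $\lambda>\log2\ge C_\circ$. So assume that $\sigma_B^2\ge0.89$. We show that $C(\{0,V\})<\log1.886$ for every $V>0$. This suffices, since $e^\lambda>\sqrt{2e^\gamma}>1.887$.

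We need a bound for a binary-input channel whose output densities satisfy $\int\sqrt{f_0f_1}\ge b$, where $b\le0.73$. The binary entropy of $q$ lies between $4q(1-q)\log2$ and $\log2-2(q-\frac12)^2$. As in~\cite{arikan}, the lower bound and Jensen's inequality show that an input with prior $q$ has equivocation at least $4q(1-q)b^2\log2$. Since $4b^2\log2\le2$, the mutual information is at most
\begin{equation}\label{bhat}
(1-b^2)\log2
\end{equation}
for every prior.

Parse $X_1^N$ from the left into phrases of two kinds: a single $0$, and a $V$ followed by one {\em free} symbol. The parse $\Pi$ determines every symbol that is not free. Hence
$$
I(X_1^N;Y_1^N)\le H(\Pi)+\sum_{\pi}P(\Pi=\pi)\sum_{n\text{ free}}I(X_n;Y_n,Y_{n+1}|Y_1^{n-1},U,E,\Pi=\pi)+O(1).
$$
At a free position $n$, the two possible laws of $Y_n$ are Gaussian with variance $\rho_n^2\ge\sigma_A^2V^2$ and means $V$ apart. Given $Y_n$, the two laws of $Y_{n+1}$ are Gaussian with the same mean. Their variances are at least $\sigma_B^2(Y_n-E_n)^2$ and differ by $\sigma_A^2V^2$. Their Bhattacharyya coefficient is therefore at least $g(|Y_n-E_n|/\rho_n)$, where
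$$
g(s)=\big(1-(1+1.78s^2)^{-2}\big)^{1/4}.
$$
The geometric mean of the two densities of $Y_n$ is $e^{-V^2/(8\rho_n^2)}$ times a Gaussian density of variance $\rho_n^2$. Since $g$ is increasing, the coefficient for the pair $(Y_n,Y_{n+1})$ is at least $e^{-V^2/(8\rho_n^2)}\,\EE g(|G|)$.

At $s=1,\,0.5,\,0.25,\,0.1$, the values of $g(s)$ exceed $0.965,\,0.849,\,0.660,\,0.431$, and those of $P(|G|\ge s)$ exceed $0.317,\,0.617,\,0.802,\,0.920$. Thus $\EE g(|G|)\ge0.73$, and (\ref{bhat}) applies with
$$
b^2=0.73^2\exp\big(-1/(3.56\,y^2)\big),\qquad y=|Y_{n-1}-E_{n-1}|/V.
$$
Given the input, $(Y_{n-1}-E_{n-1})/V$ is a mixture of Gaussian variables with means at least $1$. For $0<s<1$, the probability $P(|1+\kappa G|<s)$ is largest when $\kappa^{-2}=\frac1{2s}\log\frac{1+s}{1-s}$. Evaluating it gives $P(y\ge1/2)\ge0.75$ and $P(y\ge3/4)\ge0.63$. Also $P(y\ge1)\ge1/2$. Therefore
$$
\EE b^2\ge0.73^2\,(0.5\cdot0.755+0.13\cdot0.606+0.12\cdot0.325)>0.26.
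$$
Each free symbol thus contributes at most $0.74\log2$. If $n(\pi)$ is the number of free symbols in the parse $\pi$, then
$$
I(X_1^N;Y_1^N)\le\log\sum_\pi2^{0.74\,n(\pi)}+O(1)=N\log x+O(1),
$$
where $x=1.8857\ldots$ is the positive root of $x^2=x+2^{0.74}$. This proves the claim.

\end{document}
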